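# A Typical String of Given LZ76 Complexity Is Incompressible by LZ78

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform complexity weighting compares two complexity measures by drawing strings uniformly from the level sets of one and evaluating the other. We ask what these comparisons converge to when the sampling measure is LZ76. For 0 < ρ < 1, we count the binary strings of length n with z ∼ ρn/log n phrases to within a factor e^{o(z)}. The count is (Γ(ρ) n log n)^z, where Γ is given by a concave variational problem. This precision is enough to describe a typical member of the level. Although LZ76 gives it the ratio ρ, its ratio tends to 1 under LZ78, under block entropy of any width up to log n, and under context tree weighting (CTW) of any depth up to (1−ε) log n. Even infinite-depth CTW stays above ρ by a constant. Sampling from LZ78, fixed-width block entropy or fixed-depth CTW instead gives agreement with LZ76. The close two-way correlation of LZ76 and CTW observed at n = 200 is therefore a finite-length effect.

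## I. Introduction

A complexity measure K divides {0,1}ⁿ into levels, and P(K) denotes the fraction of strings on each. Erturk *et al.* [1] estimate P(K) by rare-event sampling. They also introduce *uniform complexity weighting* (UCW), which picks a level uniformly and then a string uniformly within it. Plotting a second measure against the first, and then exchanging their roles, gives a comparison that needs no dataset. At n = 200 they find that LZ76 [2] and CTW [4] lie close to a straight line in both plots.

Do these plots have limits as n grows? To answer this we need to know what a uniformly random string of given LZ76 complexity looks like. The leading exponential order of the count does not tell us. Biased coin flips of entropy ρ give 2^{ρn+o(n)} strings of LZ76 ratio about ρ, and so does a random prefix followed by zeros. The typical string is selected by lower-order terms.

For LZ78 [3], P(K) can be computed exactly [6]. For LZ76, the standard estimate encodes each phrase by a pointer, a length and a letter (see, e.g., [7]). It shows that the number of strings of length at most n with at most y phrases is at most

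$$(2en^2/y)^y. \tag{1}$$

We know of no earlier estimate that is sharp to a factor e^{o(y)}.

The closest separation result is due to Pierce and Shields [8]. They construct special sequences that unrestricted Lempel–Ziv parsing compresses fully and LZ78 does not compress. Sagan *et al.* [9] construct a source from LZ78 whose finite-state compressibility exceeds its entropy rate. Neither work concerns a uniformly random member of a level.

### Original Contributions

- We determine P(K) for LZ76 to within a factor exp(o(n/log n)), at every ratio 0 < ρ < 1 (Theorem 1).
- We prove that a typical string of the level has no small set of frequent words of length (1+ε) log n (Theorem 2).
- We find the limiting cross-correlations of LZ76 with LZ78, block entropy and bounded-depth CTW. One plot becomes a horizontal line at maximal complexity, and the other becomes the diagonal (Theorems 3 and 4).
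- We show that no choice of depth lets CTW match LZ76 on these strings (Theorem 5).

## II. Complexity Measures

We write log for the binary logarithm and put L = ⌈log n⌉. A *k-window* is an interval of k positions. A set of words *covers* position q of x if one of the words occurs starting at q. The letters c and C denote positive constants that may depend on fixed parameters, but not on n.

**LZ76.** Each phrase is the shortest word, starting at the current position, that has no occurrence starting further left. Overlaps are allowed, and the last phrase may be incomplete. With z(x) phrases, K₇₆(x) = z(x) log n.

**LZ78.** Each phrase is the shortest word, starting at the current position, that is not an earlier phrase. With m phrases, K₇₈(x) = m log m.

**Block entropy.** Let H_j be the empirical entropy, in bits, of the n cyclic j-windows of x. Then H₀ = 0, H_j ≤ j, and H_j is concave in j. At width W we put K_BE = nH_W/W. For j = O(L), using non-cyclic or zero-padded windows changes H_j by o(1).

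**CTW.** Let D ≤ ∞ be the depth. Draw a context tree in which each node of depth less than D is a leaf with probability 1/2, and each node of depth D is a leaf. Give the leaves independent Beta(½,½) parameters. Generate each letter from the leaf that is a suffix of the past, padded on the left with zeros. If P_w is the resulting law, then K_CTW = −log P_w [4], [5]. Comparison with the best Markov model of order D, and with the one-leaf tree, gives

$$n(H_{D+1}-H_D)-o(n)\le K_{\rm CTW}\le n+O(\log n)\qquad(D\le L).\tag{2}$$

We use four standard facts.

- **(F1)** Suppose x is cut into y pieces, each of which, without its last letter, is empty or has an occurrence starting further left. Then z(x) ≤ y [2].
- **(F2)** The string x contains at most k·z(x) distinct words of length k, because a leftmost occurrence must contain a phrase end (cf. [10, Lemma 4]).
- **(F3)** Call a word w *branching* if both w0 and w1 occur in x. There are at most n branching words, since the trie of suffixes has at most n leaves.
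- **(F4)** A parsing into y phrases, distinct except possibly for the last, has y ≤ (1+o(1))n/log n [2]. For fixed j it also satisfies Ziv's inequality, y log y ≤ n(H_{j+1}−H_j) + o(n) [11].

## III. Methods

Fix ρ ∈ (0,1) and integers z = z_n with (z log n)/n → ρ. Put a = 1/ρ and

$$\mathcal L=\{x\in\{0,1\}^n: z(x)=z\}.$$

### A. Scripts

The argument behind (F2), which [10] traces to Lehman and Shelat, restricts where a phrase can be copied from. We build this restriction into the encoding.

A *script* begins with positive lengths ℓ₁ = 1, ℓ₂, …, ℓ_z of sum n. Phrase i occupies positions [b_i, e_i]. It is *short* if ℓ_i ≤ L, and *long* otherwise. For a short phrase the script lists its letters. For a long phrase it lists a pointer p_i from

$$A_i=\{1\le p<b_i:\ [p,p+\ell_i-2]\text{ contains some }e_j\text{ with }j<i\}.$$

This set has size

$$d_i=\sum_{j<i}\min(\ell_j,\ell_i-1).\tag{3}$$

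To decode a long phrase, copy ℓ_i letters from p_i, working left to right, and complement the last one.

Each x ∈ 𝓛 has its own script, in which p_i is the leftmost occurrence of phrase i without its last letter. This pointer lies in A_i. Otherwise the occurrence would lie within the copied part of an earlier phrase, and would not be leftmost. The script decodes to x, except possibly in the final letter. Hence at most two strings share a script.

### B. Length profiles

Rescale the index as s = i/z and the length as λ = ℓ_i/L. A *profile* is a function f ≥ 0 on (0,1]×[1,∞) such that each f(s,·) is a probability density and the mean $\bar\lambda(f)=\iint\lambda f$ is finite. The continuous form of (3) is

$$G_f(s,\lambda)=\int_0^s\!\!\int_1^\infty\min(\lambda,\lambda')\,f(s',\lambda')\,d\lambda'\,ds',\qquad s\le G_f\le s\lambda .$$

Define

$$\Phi(f)=\iint f\ln\frac{G_f}{f},\qquad F(a)=\sup\{\Phi(f):\bar\lambda(f)\le a\},\qquad Z=\big(zL^2e^{F(a)}\big)^z .$$

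Thus Φ adds the entropy of the lengths to that of the pointers.

Let 𝓢 be the set of scripts with at most z/√(ln L) short phrases. We show that |𝓢| and |𝓛| both equal Ze^{o(z)}, and that almost every x ∈ 𝓛 has its script in 𝓢. A property that fails for only a fraction e^{−cz} of scripts therefore holds for almost every string of the level. Scripts are easier to analyze than strings, because their pointers are independent once the lengths are fixed.

## IV. Results

### A. The complexity distribution P(K)

**Theorem 1.** *Let Γ(ρ) = ρe^{F(1/ρ)}. Then*

$$|\mathcal L|=\big(\Gamma(\rho)\,n\log n\big)^z e^{o(z)},\qquad \frac{1-\rho}{e\rho}\le\Gamma(\rho)\le\frac{1-\rho}{\rho}.$$

*Equivalently, at K = z log n,*

$$\log P(K)=K-n+\frac{K}{\log n}\big(\log\log n+\log\Gamma(\rho)+o(1)\big).$$

The proof occupies Appendices A–C. The leading term is the linear trend seen in [1]. The correction shows that Σₓ 2^{−K₇₆(x)} is unbounded. The Kraft inequality invoked in [1] thus fails for this normalization of LZ76.

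### B. Word frequencies in a typical string

**Theorem 2.** *For every δ > 0 there is η > 0 such that the following holds for every ε > 0 and all large n. Let x be uniform on 𝓛. With probability at least 1 − e^{−cz}, for every k ≥ (1+ε)L, every set of at most ηn words of length k covers at most δn positions of x.*

So most words of length just over log n occur a bounded number of times, however small ρ is. The proof, in Appendix D, follows a window back through successive copies. Most windows reach a phrase boundary within a bounded number of steps, and the words that cross boundaries are nearly all different.

### C. Limits of the cross-correlations

**Theorem 3.** *Let x be uniform on 𝓛, and fix ε₀ > 0. Then K(x)/n → 1 in probability for each of the following measures:*

1. *LZ78;*
2. *block entropy of any width W ≤ log n;*
3. *CTW of any depth D ≤ (1−ε₀) log n.*

By Theorem 1 and (F4), the ratio K₇₆/n is asymptotically uniform on [0,1] under UCW. The pair (K₇₆/n, K/n) therefore converges in law to (U,1), with U uniform on [0,1].

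For the opposite direction we use the nested sets {K ≤ ρn}, on which the sampler of [1] runs.

**Theorem 4.** *Let K be LZ78, block entropy of fixed width, or CTW of fixed depth. If x is uniform on {K ≤ ρn}, then both K(x)/n and K₇₆(x)/n tend to ρ in probability.*

Each of these pairs is thus an extreme form of the asymmetric "Case 2" of [1]. Both theorems are proved in Appendix E.

### D. CTW at unbounded depth

The depth D = 20 used in [1] exceeds log n at n = 200. One might therefore expect the agreement with LZ76 to survive if D grows quickly enough. It does not.

**Theorem 5.** *There is c(ρ) > 0 such that, for any depths D = D_n ≤ ∞ and x uniform on 𝓛,*

$$\Pr\big[K_{\rm CTW}(x)\ge(\rho+c(\rho))\,n\big]\to1 .$$

The proof is in Appendix F.

## V. Discussion

Incompressibility by LZ78, obtained in [8] by a special construction, holds for almost every string on each LZ76 level of ratio in (0,1). Biased coin flips and other fixed Markov sources, on which the universal compressors agree, account for a negligible part of the level. The reason is visible in (3). A string has the most continuations when its phrase boundaries create the most new words, so uniform sampling favors strings without frequent words.

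Our results have three limitations. They give no rate of convergence, so they do not conflict with the measurements in [1] or locate the crossover length. The constant Γ(ρ) is characterized exactly, but evaluated only to within a factor e. Finally, Theorem 5 does not identify the limiting curve for infinite-depth CTW, or show that one exists.

## Appendix A: The Variational Problem

**Lemma 1.**

(a) *F is concave on (1,∞), and ln(a(a−1)) − 1 ≤ F(a) ≤ ln(a(a−1)). There is β > 0 such that every profile satisfies*

$$\Delta(f):=F(a)+\beta(\bar\lambda(f)-a)-\Phi(f)\ge0 .$$

(b) *For every profile and every Λ ≥ 1,*

$$\frac\beta2\iint(\lambda-\Lambda)_+f\le\ln4\iint_{\lambda>\Lambda}f+\Delta(f).$$

(c) *Let 0 < ε ≤ 1/2 and R = [1−ε,1]×[1,1+ε]. There is γ > 0 such that ∬_R f ≤ γ implies Δ(f) ≥ γ.*

(d) *For every ξ > 0 there are ε ∈ (0,ξ), Λ ≥ 2 and a profile f ≤ 1/ε, supported on 1+3ε ≤ λ ≤ Λ, with $\bar\lambda(f)<a$ and Φ(f) > F(a) − ξ.*

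*Proof.* (a) The function u ln(v/u) is jointly concave, and G_f is linear in f. So Φ and F are concave.

The entropy term of Φ is at most ln(e(a−1)). Since G_f ≤ sλ, the other term is at most ln a − 1. This gives the upper bound.

For the lower bound, let λ = 1 + (a−1)E at every s, with E a standard exponential variable. The entropy term equals ln(e(a−1)). Also G_f = s(1+(a−1)U) ≥ saU, where U = 1 − e^{−E} is uniform. The other term is therefore at least ln a − 2.

Since F is concave and tends to infinity, it has a positive supergradient β at a.

(b) Let q be the mass of {λ > Λ}, and replace each λ > Λ by (λ+Λ)/2. The entropy falls by q ln 2. The value of G is unchanged at points with λ ≤ Λ, and is at worst halved at the moved points. The mean falls by ½∬(λ−Λ)₊f. Now apply Δ ≥ 0 to the new profile.

(c) We may assume that Φ(f) is finite. Let g be uniform on [1,1+ε] at every s, and put f_t = (1−t)f + tg. The integrand of

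$$J=\Phi(f_t)-(1-t)\Phi(f)-t\Phi(g)$$

is nonnegative, so J is at least its integral over R. On R, all three functions G lie in [1/2,3/2].

Suppose that p = ∬_R f ≤ tε. Then p_t = ∬_R f_t ≤ 2tε, and the log-sum inequality gives

$$J\ge(1-t)p\ln\frac p{p_t}+t\varepsilon\ln\frac\varepsilon{p_t}-p_t\ln3\ge t\varepsilon\Big(\ln\frac1{2t}-5\Big).$$

Since Δ(f_t) ≥ 0, we have Δ(f) ≥ J − tΔ(g). This is at least tε for a small t that depends only on ε and a. Take γ = tε.

(d) By continuity of F, some profile has mean less than a and Φ > F(a) − ξ/2. At each s, move the mass beyond a large Λ₀ to the uniform law on [Λ₀,Λ₀+1]. The integrand of Φ is unchanged for λ ≤ Λ₀, and the moved mass q_s contributes at least ∫q_s ln s ds. So the loss in Φ and the gain in the mean are at most o(1) as Λ₀ → ∞.

Now add to λ an independent variable uniform on [3ε,4ε]. This decreases neither term of Φ. It bounds the density by 1/ε and raises the mean by at most 4ε. ∎

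## Appendix B: Counting Scripts

We write Ent for Shannon entropy in nats.

The number of scripts with exactly m short phrases is at most

$$2^z(4n)^m\binom{n}{z-m}n^{z-m}\le(Cn)^zL^{z-m}.$$

Hence at most

$$Z\exp\big(O(z)-z\sqrt{\ln L}\big)\tag{4}$$

scripts lie outside 𝓢.

For a nonempty 𝓑 ⊆ 𝓢, draw a script uniformly from 𝓑 and put ℓ′_i = max(ℓ_i, L). Let P_i be the law of ℓ′_i, and define the profile

$$f_{\mathcal B}(s,\lambda)=L\,P_{\lceil sz\rceil}(\lfloor\lambda L\rfloor).$$

**Lemma 2.** *Uniformly in 𝓑, ln|𝓑| ≤ ln Z − zΔ(f_𝓑) + o(z).*

*Proof.* Put d′_i(ℓ) = Σ_{j<i} min(ℓ′_j, ℓ), which is at least (i−1)L for ℓ ≥ L. Given ℓ′, a short phrase has at most 2^{L+1} choices, and a long one has at most d′_i(ℓ′_i).

Suppose there are m short phrases after the first. Replacing 2^{L+1} by d′_i(L) for each of them costs a factor at most (Cz)^m/m!, which is e^{o(z)} because m = o(z). Therefore

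$$\ln|\mathcal B|\le \mathrm{Ent}(\ell')+\sum_{i\ge2}\mathbb E\ln d'_i(\ell'_i)+o(z).$$

Expand the entropy by the chain rule, and apply Jensen's inequality to u ln(v/u), averaging over the earlier lengths. This gives

$$\ln|\mathcal B|\le\sum_{i\ge2}\sum_\ell P_i(\ell)\ln\frac{\mathbb E\,d'_i(\ell)}{P_i(\ell)}+o(z).$$

Write f = f_𝓑. If ⌈sz⌉ = i and ⌊λL⌋ = ℓ, then 𝔼d′_i(ℓ) ≤ zL·G_f(s,λ). The double sum is thus at most z ln(zL²) + zΦ(f) + O(ln n), where the error accounts for i = 1.

Finally, $\bar\lambda(f)\le a+o(1)$ because there are o(z) short phrases. So Φ(f) ≤ F(a) − Δ(f) + o(1). ∎

Taking 𝓑 = 𝓢 and using (4) gives |𝓛| ≤ Ze^{o(z)}. Since zL² ∼ ρn log n, this is the upper bound in Theorem 1. The bounds on Γ follow from Lemma 1(a).

**Lemma 3.** *There is B = B(ρ) with the following property. For any fixed Λ\* and ε ∈ (0,1/2], all but Ze^{−cz} scripts in 𝓢 satisfy:*

- **(R1)** *For each integer 2 ≤ Λ ≤ Λ\*, the phrases with ℓ_i ≥ ΛL have total length at most Be^{−Λ/B}zL.*
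- **(R2)** *At least γz/2 indices i ≥ (1−ε)z have L < ℓ_i ≤ (1+ε)L, where γ is given by Lemma 1(c).*

*Proof.* Let 𝓑 consist of the scripts that violate (R2). Then ∬_R f_𝓑 ≤ γ/2 + o(1), and Lemmas 1(c) and 2 give |𝓑| ≤ Ze^{−cz}.

For (R1), put

$$\tau(\Lambda)=\frac1z\sum_i\Big(\frac{\ell_i}L-\Lambda\Big)_+,\qquad \nu(\Lambda)=\frac1z\#\{i:\ell_i\ge\Lambda L\},\qquad B_0=\frac{2\ln4}\beta .$$

Fix ξ > 0 and an integer Λ ≥ 2. If 𝓑 consists of the scripts with τ(Λ) > B₀ν(Λ) + ξ, then Δ(f_𝓑) ≥ βξ/2 by Lemma 1(b). By Lemma 2 we may discard these scripts for every Λ ≤ Λ\*.

For the remaining scripts, use ν(Λ) ≤ τ(Λ−1) − τ(Λ) and τ(1) ≤ 2a. Induction gives

$$\tau(\Lambda)\le2a\,\theta^{\Lambda-1}+\xi,\qquad\theta=\frac{B_0}{1+B_0}.$$

Take ξ = θ^{Λ\*}. The total length in (R1), divided by zL, equals τ(Λ) + Λν(Λ). This is at most (Λ+1)τ(Λ−1), and (R1) follows. ∎

## Appendix C: The Lower Bound in Theorem 1

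We construct a random string by repeated copying from a short random seed. We then show that the string nearly determines the choices made.

### A. The construction

Fix ξ ∈ (0,1/10), and take f, ε and Λ from Lemma 1(d). Put

$$k=\lceil(1+\varepsilon)L\rceil,\quad r=\lceil\varepsilon L\rceil,\quad z_0=\lceil z/L^3\rceil,\quad z_1=z-\lceil z/L^{3/2}\rceil .$$

The string X consists of z₁ blocks [b_i,e_i] and has length O(n). The first z₀ blocks form the *seed*. They have length k and hold independent fair bits.

For i > z₀, draw λ_i independently, with density equal to the average of f(s,·) over (i−1)/z < s ≤ i/z. Put ℓ_i = ⌊λ_iL⌋. Choose p_i uniformly from the set A′_i of positions p such that

- p + ℓ_i − 1 < b_i, and
- [p, p+ℓ_i−2] contains [e_j−r+1, e_j+r] for some j, in which case we say that p *spans* j.

Copy ℓ_i letters from p_i and complement the last.

All lengths lie in [k, ΛL]. For all but O(1) indices j < i, the set A′_i has at least min(ℓ_j, ℓ_i−2r) elements in (e_{j−1}−r+1, e_j−r+1]. Thus

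$$|A'_i|\ge(1-3\varepsilon)\sum_{j<i}\min(\ell_j,\ell_i)-O(L)\ge iL/2.\tag{5}$$

Let Y list all pairs (ℓ_i,p_i). By concavity, Ent(ℓ_i) is at least ln L plus the average differential entropy of f(s,·) over the ith interval.

Fix σ > 0. Uniformly for i ≥ σz, the law of large numbers shows that the sum in (5), divided by zL, is G_f(i/z,λ_i) + o(1) in probability. Both |A′_i|/(iL) and G_f/s lie in [1/2,Λ], so the smaller indices contribute an error O(σz) to the entropy. Letting σ → 0, we obtain

$$\mathrm{Ent}(Y)\ge z\ln(zL^2)+z\big(\Phi(f)+\ln(1-3\varepsilon)\big)-o(z).\tag{6}$$

### B. Two positions rarely share an origin

In this subsection and the next, we condition on the lengths. Following the pointers takes each position to a seed position, its *origin*. Given the pointers, each letter is the bit at its origin or the complement of that bit.

**Lemma 4.** *Two distinct positions have the same origin with probability at most L^{O(1)}/n.*

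*Proof.* Put a token on each position. Reveal the pointers in decreasing order of index, moving a token when the pointer of its block is revealed. Tokens in the same block move by the same shift and stay distinct. By (5), any other move lands on the second token with conditional probability at most 2/(z₀L).

A move from block i enters a given block with probability at most 2Λ/i. Let M_i be the largest expected number of moves from a position of block i. Then

$$M_i\le1+\frac{2\Lambda}{i}\sum_{z_0<j<i}M_j .$$

By induction, M_i ≤ (i/z₀)^{2Λ} ≤ L^{6Λ}. The tokens therefore meet with probability at most 4L^{6Λ}/(z₀L). ∎

### C. Words that cross a boundary are new

Call j < z₁ *stale* if some k-window containing [e_j−r+1, e_j+r] carries a word that also occurs further left.

**Lemma 5.** *Each j is stale with probability at most L^{O(1)}n^{−ε}.*

*Proof.* There are at most k such windows, so it suffices to treat one, say V. Split it as V₁ ∪ V₂, with the parts in blocks j and j+1. Each part has at least r positions.

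By Lemma 4, except with probability L^{O(1)}/n, the positions of V and the k positions before it have distinct origins. Assume this. An earlier k-window V′ falls into one of three cases.

*Case 1: V′ overlaps V, or shares no origin with V.* Given the pointers, it matches V with probability 2^{−k}. The total contribution is O(n^{−ε}).

*Case 2: V′ is disjoint from V and shares an origin with exactly one of V₁, V₂.* The other part consists of fair bits independent of V′, so the match probability is at most 2^{−r}. By Lemma 4, the expected number of such V′ is L^{O(1)}.

*Case 3: V′ is disjoint from V and shares an origin with both parts.* This requires j > z₀. We show that such a window is unlikely to exist.

Reveal the pointers up to block j. Let T be the union of the k-windows in [1,e_j] that share an origin with V₁. By Lemma 4, 𝔼|T| ≤ L^{O(1)}, and the expected number of pairs of positions with a common origin is at most nL^{O(1)}.

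By Markov's inequality, except with probability L^{O(1)}n^{−1/10}, we have |T| ≤ n^{1/10} and no origin belongs to more than n^{3/5} positions. At most n^{7/10} positions then share an origin with T. Case 3 requires V₂ to copy one of them. By (5), the choice of p_{j+1} does this with probability at most L^{O(1)}n^{−3/10}.

Since ε < 1/10, the three bounds prove the lemma. ∎

### D. Recovering the choices

Let w_i be block i without its last letter. Knowing X and b_i, we guess ℓ_i by the LZ76 rule, and guess p_i to be the leftmost occurrence of w_i. This can fail in two ways.

*The pointer is not leftmost.* The source of w_i contains a k-window of the kind in Lemma 5, so p_i spans a stale j ≤ i−2. Staleness of these indices is decided before block i is drawn, and at most ΛL pointers span each of them. By (5) and Lemma 5, this failure has probability at most L^{O(1)}n^{−ε}.

*The pointer is leftmost, but the whole block has an earlier occurrence.* Condition on the text before b_i.

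If the earlier occurrence overlaps block i, then its starting point and ℓ_i determine w_i, and hence p_i. This has probability at most 2Λ/i.

Otherwise w_i is branching in the text before b_i. By (F3) there are at most ΛiL such words. Each determines one pair (ℓ_i,p_i), whose probability is at most (εL)^{−1}·2/(iL). So the second failure has probability O(1/L).

To recover Y from X, record which failure, if any, occurs at each block. Supply both ℓ_i and p_i after a failure of the first kind, and only ℓ_i after one of the second. This gives

$$\mathrm{Ent}(Y\mid X)\le zL^{O(1)}n^{-\varepsilon}+O(z\ln L/L)=o(z).$$

Hence (6) also bounds Ent(X) from below.

### E. Adjusting the length and the phrase count

Since $\bar\lambda(f)<a$, Hoeffding's inequality gives |X| ≤ (1−c)n with probability 1 − e^{−cz}. So X has at least exp(Ent(X) − o(z)) possible values of length at most (1−c)n.

By (F1), each of them has at most kz₀ + z₁ ≤ z − 1 phrases. By (1), only a negligible fraction of them have fewer than z − z/√L phrases. Discard those.

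We can close an open phrase, or add a new complete one, using at most L+1 letters. Indeed, a continuation of length L+1 that leaves the phrase open is determined by the start of the earlier occurrence. There are therefore at most n < 2^{L+1} such continuations.

Thus o(n) further letters bring the string to exactly z − 1 complete phrases. Repeating the last letter until the length is n adds exactly one more phrase.

Each resulting member of 𝓛 arises from at most n values of X. Letting ξ → 0 in (6) gives |𝓛| ≥ Ze^{−o(z)}, which completes the proof of Theorem 1. ∎

## Appendix D: Proof of Theorem 2

Truncating words can only enlarge the set of positions they cover. We may therefore take ε small and k = ⌊(1+ε)L⌋.

Fix the lengths of a script in 𝓢 that satisfies (R1) and (R2). Here Λ\* is the largest of the finitely many thresholds used below. Draw the pointers and short phrases independently and uniformly, and decode.

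By (4), Lemmas 2 and 3, and Theorem 1, it suffices to prove the following. With probability 1 − e^{−cz}, either the decoded string has the required property, or the script belongs to no member of 𝓛. The possible change of the final letter affects only one window.

Call a position q *cut* if [q, q+k−1] contains a phrase end. An uncut position lies in a long phrase i. Its *parent* π(q) = p_i + q − b_i starts the same word of length k.

For t ≥ 2, put

$$\sigma_t=(t!)^{-4},\qquad\Lambda_t=\lceil B't\ln t\rceil,$$

where B′ is large enough that Λ_t ≥ 2 and Be^{−Λ_t/B} ≤ σ_t. Call phrase i *t-tame* if i ≥ σ_t z and ℓ_i < Λ_tL.

By (R1), at most 2σ_t z phrases are not t-tame, and their total length is at most σ_t(Λ_t+1)n. Since only o(z) phrases are short, a long t-tame phrase has

$$iL/2\le d_i\le i\Lambda_tL,\qquad \frac{\ell_i}{d_i}\le\frac{2\Lambda_t}{\sigma_tz}.\tag{7}$$

**Lemma 6.** *For every δ > 0 there is g, independent of ε, such that with probability 1 − e^{−cz} all but δn positions reach a cut position within g applications of π.*

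*Proof.* Let q = b_i + u be uncut, in a t-tame phrase. Then u + k ≤ ℓ_i − 1, and π(q) is uniform on A_i + u. We need two estimates for this step.

First, every cut position q′ with u < q′ < b_i has q′ − u ∈ A_i. There are at least iL/2 such positions. By (7), π(q) is a cut position of an earlier phrase with probability at least 1/(2Λ_t).

Second, for each j ≤ i, at most ℓ_i pointers place π(q) in phrase j. At most u of them have p < b_j, and the rest satisfy e_j − ℓ_i + 2 ≤ p ≤ e_j − u. So π(q) lies in phrase i, or in a phrase that is not (t+1)-tame, with probability at most

$$(2\sigma_{t+1}z+1)\,\frac{2\Lambda_t}{\sigma_tz}\le\frac{6\Lambda_t}{(t+1)^4}.$$

Start in a t₀-tame phrase, and increase t by one at each step. While the phrase index decreases, each step uses a new independent pointer. Now

$$\sum_t\frac{\Lambda_t}{(t+1)^4}<\infty,\qquad\sum_t\frac1{\Lambda_t}=\infty .$$

Choose t₀ large and then t₁ large, and put g = t₁ − t₀. Call a step *admissible* if it leaves a t₁-tame phrase for an earlier phrase. Let Q count the positions that reach a cut position in at most g admissible steps. The estimates above give 𝔼Q ≥ (1−δ/2)n.

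For concentration, reveal the pointers in increasing order. The pointer p_i affects Q only if phrase i is t₁-tame. It then affects only positions that reach phrase i in fewer than g admissible steps, and this set depends only on later pointers.

By (7), a given position is the parent of at most 2Λ_{t₁}/σ_{t₁} positions in later t₁-tame phrases, in expectation. Successive steps use distinct pointers, so the affected set has expected size O(L). The Doob martingale of Q therefore has increments O(L). Azuma's inequality bounds the failure probability by exp(−cn²/(zL²)), which is at most e^{−cz}. ∎

**Lemma 7.** *For every δ′ > 0 there is η′ > 0, independent of ε, such that with probability 1 − e^{−cz} every set E of at most η′n positions has |π^{−1}(E)| ≤ δ′n.*

*Proof.* Choose t so that the phrases that are not t-tame have total length at most δ′n/3. Reveal the pointers of the t-tame phrases in order. Call a position in such a phrase *excess* if its parent is already the parent of at least M positions in earlier t-tame phrases.

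At any time, at most n/M positions have been used as a parent that often. The conditional expected number of excess positions in phrase i is thus at most (n/M)ℓ_i/d_i. By (7), these bounds sum to at most 2Λ_t n/(Mσ_t), which is less than δ′n/6 for a large constant M.

Each phrase contributes O(L) excess positions. By Azuma's inequality, there are at most δ′n/3 in total, with probability 1 − e^{−cz}. In that case |π^{−1}(E)| ≤ M|E| + 2δ′n/3 for every E. Take η′ = δ′/(3M). ∎

Call a cut position *repeated* if its word of length k also occurs further left.

**Lemma 8.** *The probability that the script belongs to a member of 𝓛 and has more than 5εn repeated positions is at most e^{−cz}.*

*Proof.* Let i₀ = ⌈(1−ε)z⌉, and condition on the script before phrase i₀. Let R be the set of repeated positions that lie among the last L positions of their phrase and whose window ends before b_{i₀}. This set is now determined.

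The number of cut positions that fail one of these two conditions is at most

$$(k-L)z+(\varepsilon z+2)k\le4\varepsilon n.$$

So we may assume |R| ≥ εn.

For each index i in (R2) we have R ⊆ A_i. Since ℓ_i − 1 < k, no element of R is the leftmost occurrence of its word of length ℓ_i − 1. The script of a member of 𝓛 must therefore have p_i ∉ R at all these indices. As d_i ≤ n, this has probability at most (1−ε)^{γz/2}. ∎

*Proof of Theorem 2.* Take g from Lemma 6. Applying Lemma 7 g times gives η₀ > 0 such that, with probability 1 − e^{−cz}, every set E with |E| ≤ η₀n satisfies

$$\sum_{t=0}^{g}|\pi^{-t}(E)|\le\delta n .$$

Put η = η₀/2 and take ε ≤ η₀/10.

Let S be a set of at most ηn words of length k, and let E be the set of cut positions it covers. By Lemma 8, |E| ≤ ηn + 5εn ≤ η₀n. A position covered by S either is an exception in Lemma 6 or belongs to π^{−t}(E) for some t ≤ g. So S covers at most 2δn positions. Replacing δ by δ/3 finishes the proof. ∎

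## Appendix E: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Fix small δ, ε > 0 and put k = ⌈(1+ε)L⌉. Let x satisfy the conclusion of Theorem 2.

1. Suppose LZ78 produces m phrases. A word of length k inside a phrase is a suffix of a prefix of that phrase, and this prefix is itself a phrase. So there are at most m such words, and m = o(n) by (F4). They cover at most δn positions.

   At most mk windows cross an LZ78 boundary. Therefore mk ≥ (1−δ)n − k. Since δ and ε are arbitrary, this and (F4) give m ∼ n/log n.

2. Fewer than ηn words of length k have more than 1/η cyclic occurrences. Their total frequency is at most δ + o(1). Hence

   $$H_k\ge(1-\delta-o(1))\log(\eta n)\ge(1-2\delta)L .$$

   By concavity, 1 ≥ H_W/W ≥ H_k/k. The last ratio can be made arbitrarily close to 1.

3. Concavity also gives

   $$H_{D+1}-H_D\ge\frac{H_k-H_D}{k-D}\ge\frac{(1-2\delta)L-D}{k-D}\ge1-\frac{2\delta+\varepsilon}{\varepsilon_0}-o(1).$$

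   Now apply (2). ∎

*Proof of Theorem 4.* Every string satisfies K₇₆ ≤ K + o(n). For LZ78 this follows from (F1). For the other two measures it follows from (F4), together with (2) or the inequality H_W − H_{W−1} ≤ H_W/W. In each case we use y log(n/y) = o(n) for y = o(n).

On independent bits of entropy ρ′ < ρ, the ratio K/n tends to ρ′ in probability. This is universality for LZ78 and CTW [3], [4], and the law of large numbers for block entropy. So {K ≤ ρn} has at least 2^{ρn−o(n)} members.

By (1), at most 2^{(ρ−δ)n+o(n)} strings have K₇₆ ≤ (ρ−δ)n. Almost every member of the set thus satisfies

$$(\rho-\delta)n\le K_{76}\le K+o(n)\le\rho n+o(n).\qquad∎$$

## Appendix F: Proof of Theorem 5

We show that P_w gives exponentially small total mass to a set containing almost all of 𝓛.

Take η from Theorem 2 with δ = (1−ρ)/4. Choose ε with 12ε < min(η, 1−ρ). Let α > 0 be small, with 3√α ≤ η, and put ξ = α(1−ρ)/8. These constants depend only on ρ.

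For a given k, the *context* of a position t > k is the word formed by the k preceding letters. Call t *old* if an earlier position has the same context. Call all other positions *new*, including those with t ≤ k. An old position is a *surprise* if its letter differs from the letter at the first position with that context.

**Typical strings.** Let 𝓣 consist of those x ∈ 𝓛 for which some k ∈ [(1+ε)L, (1+2ε)L] satisfies:

- **(T1)** Any set of at most ηn words of length k covers at most (1−ρ)n/4 positions.
- **(T2)** There are at most ξn surprises.

By (F3), some k in this range has only O(n/L) branching words. Every surprise has a branching context. So Theorem 2, applied also with δ = ξ, gives |𝓣| = (1−o(1))|𝓛|. By (F2), there are at most (ρ+3ε)n new positions.

**The CTW source.** Generate a string from P_w, revealing nodes and parameters only when they are first needed. Call a leaf *biased* if one of its two letters, the *rare* letter, has probability less than α. A leaf is biased with prior probability (4/π) arcsin √α, which is at most 2√α.

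By Chernoff bounds, the following all hold with probability at least 1 − 2^{−c₁n}, where c₁ > 0 does not depend on D.

- **(E1)** At most 3n nodes are revealed. Indeed, each revealed node is a leaf with probability at least 1/2, and at most n leaves are revealed.
- **(E2)** At most 3√α·n biased leaves are used.
- **(E3)** At most 2αn rare letters are emitted.
- **(E4)** For each k in the range, either there are more than ξn surprises, or at most (1−ρ)n/4 old positions use unbiased leaves. Indeed, each such position is a surprise with conditional probability at least α.

Suppose these events hold and the output x lies in 𝓣. By (T2) and (E4), more than (1−ρ)n/2 old positions use biased leaves.

A leaf deeper than k determines the context. By (E2) and (T1), biased leaves deeper than k account for at most (1−ρ)n/4 old positions. So more than (1−ρ)n/4 old positions use biased leaves of depth at most k.

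By (T1), these positions have more than ηn distinct contexts. The first position with each such context is new and uses the same leaf. Therefore at most (ρ+3ε−η)n new positions use unbiased leaves.

**A short description.** We can now describe x by k and the following data:

1. the time at which each biased leaf is first used, and its rare letter;
2. for each biased leaf, the number of nodes on its path that lie on the path of no earlier biased leaf;
3. the positions of the rare letters and of the surprises;
4. the letters at new positions that use unbiased leaves.

A decoder works from left to right. When a biased leaf is first used, the known past gives its path, and item 2 gives its depth. Items 1 and 3 then determine every letter emitted by a biased leaf. Item 3 determines the letters at the other old positions, and item 4 supplies the rest.

The numbers in item 2 are positive, and their sum is at most 3n by (E1). So items 1–3 have at most 2^{ω(α)n} possible values, where ω(α) → 0 as α → 0. For small α, it follows that x lies in a fixed set 𝓖 of at most 2^{(ρ−η/2)n} strings. We have proved that

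$$P_w(\mathcal T\setminus\mathcal G)\le2^{-c_1n}.$$

Thus at most 2^{(ρ−c₁/2)n} strings in 𝓣∖𝓖 have K_CTW ≤ (ρ+c₁/2)n. By Theorem 1, |𝓛| = 2^{ρn+o(n)}, so both these strings and 𝓖 form a vanishing fraction of 𝓛. Take c(ρ) = c₁/2. ∎
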